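# The Round Complexity of Label Shift Correction from Pooled Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Most label shift corrections see the unlabeled test set only through sums of per-example features, such as pseudo-label counts, average logits or average posteriors. We study how much test data this restriction costs when the features may be redesigned over $r$ rounds. Suppose that the $K$ class-conditional distributions are known, that each class frequency can vary by a factor of at most $\rho$, and that classifying well requires squared Hellinger accuracy $\delta$. We show that pooling $K$ numbers per round succeeds with $O\big((K/\delta)\min\{\rho,1/\delta\}^{1/(2^r-1)}\big)$ test points. For every fixed $r$, this is optimal in the worst case, up to polylogarithmic factors, among all procedures that pool polylogarithmically many bits per class. The lower bound permits arbitrary features, arbitrary decoders and reuse of the test set. It requires $K$ to be at least doubly logarithmic in the sample size, and the overhead over $K/\delta$ to exceed a polylogarithm. In this regime, with $\delta=1/\rho$, it takes $(1+o(1))\log_2\log_2\rho$ rounds to remove the overhead. Our algorithm also estimates any mixture of $K$ known densities from $M$ samples at the optimal rate $K/M$ in $\chi^2$-divergence, at constant confidence, using $O(\log\log M)$ concave maximizations.

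## 1 Introduction

In test-agnostic long-tailed recognition, a classifier is deployed under a label distribution that is unknown at training time (Zhang et al., 2022). Once that distribution is estimated, the classifier can be corrected by shifting its logits (Saerens et al., 2002; Hong et al., 2021; Menon et al., 2021). The difficulty lies in the estimate, which must come from unlabeled data.

Label shift correction, or LSC (Anonymous, n.d.), learns the estimator. It averages clipped logits over the test set and passes the average to a network trained on simulated label distributions. Its authors report that the choice of what is averaged matters greatly. No fixed clipping level serves both forward and backward test distributions, so they select the level from the test data.

This observation raises a question about the whole approach. Can some well-designed average, followed by a powerful enough decoder, replace the test set? If it cannot, how often must the averaged features be redesigned in the light of earlier averages?

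We answer both questions for known class-conditional distributions, which corresponds to an exact simulator. Let $\rho$ be the largest factor by which a class frequency can vary, and let $\delta\le 1/\rho$ be the required squared Hellinger accuracy. With unrestricted access to the test set, $O(K/\delta)$ points suffice. With summaries of near-linear size, the worst-case requirement is multiplied by the following overhead. For fixed $r$ the entries are tight up to polylogarithmic factors, under the size conditions of Theorem 3.2.

| Rounds of pooling | 1 | 2 | 3 | $r$ | about $\log_2\log_2\rho$ |
|---|---|---|---|---|---|
| Overhead | $\rho$ | $\rho^{1/3}$ | $\rho^{1/7}$ | $\rho^{1/(2^r-1)}$ | $O(1)$ |

We make three contributions. **1)** We give an algorithm, least favorable pooling (LFP), that attains these overheads for every model with $K$ features per round. **2)** We prove a matching lower bound for finite-precision additive summaries, which holds even when all rounds use the same test points. **3)** We show that LFP with $O(\log\log M)$ rounds estimates arbitrary finite mixtures at the optimal rate in $\chi^2$-divergence, at constant confidence.

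## 2 Related Work

**Label shift estimation.** Black box shift estimation (BBSE) inverts a confusion matrix (Lipton et al., 2018). It has been regularized (Azizzadenesheli et al., 2019) and extended to general feature means (Dussap et al., 2023). LSC replaces the inversion by a learned decoder. Maximum likelihood, usually computed by EM, is often more accurate (Saerens et al., 2002; Alexandari et al., 2020), and Garg et al. (2020) trace the difference to information lost in the confusion matrix. Tian et al. (2023) study moment equations through semiparametric efficiency. These works analyze particular estimators, whereas our lower bound covers all choices of features and decoder.

**Mixture estimation.** Compton et al. (2026) obtained the optimal Hellinger and Kullback–Leibler rates for mixtures of $K$ arbitrary known densities. At constant confidence both rates are $K/M$. Their estimators use covers of size exponential in $K$. We obtain the same rate in the stronger $\chi^2$-divergence by concave maximization, although our dependence on the confidence level is worse. The $\chi^2$ rate was known for discrete distributions (Kamath et al., 2015). We are not aware of an earlier bound for general mixtures.

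**Pooling and adaptivity.** Sum-pooling networks (Zaheer et al., 2017) have known limits of expressiveness (Wagstaff et al., 2019). Their efficiency as the summary dimension grows is studied in arXiv:2612.21119. Compressive learning gives guarantees for fixed sketches (Gribonval et al., 2021). Doubly logarithmic round counts also occur in batched bandits (Perchet et al., 2016) and adaptive sparse recovery (Indyk et al., 2011; Price & Woodruff, 2013). Our variance bound adapts the log-determinant argument of Kiefer & Wolfowitz (1960). Our lower bound follows the general plan of round elimination (Miltersen et al., 1998).

## 3 LFP: Least Favorable Pooling

We first define pooling procedures. We then give the algorithm and its guarantee, followed by the lower bound.

### 3.1 Preliminaries

**Problem setting.** A *model* is a list of $K\ge2$ known class-conditional densities $p(x)=(p_1(x),\dots,p_K(x))^\top$. For a black box predictor, $x$ may be taken to be its logit vector. Write $p_v=\sum_y v_yp_y$ for $v\in\mathbb R^K$, and let $\Delta_K$ be the probability simplex. The test points $X_1,\dots,X_M$ are drawn independently from $p_\pi$.

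The unknown prior $\pi$ lies in a known compact convex set $\Pi\subseteq\Delta_K$. We say that $\Pi$ has *range at most $\rho$* if $\pi_y\le\rho\pi'_y$ for all $\pi,\pi'\in\Pi$ and all $y$. The value $\rho=\infty$ imposes no restriction. The convex hull of the usual exponential profiles from forward-100 to backward-100 has range 100.

Adjusting the exact logits to a prior $\omega$ gives the classifier $h_\omega(x)=\arg\max_y\omega_yp_y(x)$. The *excess error* $\mathcal E_\pi(h)$ is the test error of $h$ minus that of the Bayes classifier $h_\pi$. We use
$$H^2(p,q)=\int(\sqrt p-\sqrt q)^2\ \le\ \mathrm{KL}(p\|q)\ \le\ \chi^2(p\|q)=\int\frac{(p-q)^2}{q}.$$

**Resolution.** Some identifiability condition is needed, since two classes may have the same density. For $\delta\in(0,1]$, call $\pi$ *$\delta$-resolvable* if
$$\omega\in\Delta_K,\quad H^2(p_\pi,p_\omega)\le\delta\quad\Longrightarrow\quad\mathcal E_\pi(h_\omega)\le 1/100 .$$
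This is weaker than the usual invertibility assumption. Indeed, $\mathcal E_\pi(h_\omega)\le\|\omega-\pi\|_1$ and $\|p_\omega-p_\pi\|_1\le2H(p_\omega,p_\pi)$. So if some classifier has a confusion matrix $A$ with $\|Av\|_1\ge\sigma\|v\|_1$ for all $v$, then every prior is $(\sigma/200)^2$-resolvable.

**Pooling procedures.** An *$r$-round, $b$-bit procedure* fixes an abelian group $G$ with $|G|\le2^b$. In round $j$ it chooses a measurable feature map $\varphi_j$ with values in $G$ and observes
$$Z_j=\sum_{i=1}^M\varphi_j(X_i,U_i).$$
The choice of $\varphi_j$ may depend on the model, $\Pi$, internal randomness and $Z_1,\dots,Z_{j-1}$. The tags $U_i$ are independent and uniform on $[0,1]$, and are seen only through the sums. They let the procedure split the data into random batches if it wishes. The same pairs $(X_i,U_i)$ are used in every round. After round $r$, the procedure outputs a prior or a classifier by an arbitrary rule.

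Exact sums of $d$ integer features bounded by $B$ fit this definition with $b=d\log_2(2BM+1)$. Some limit on precision is necessary, because one exact real sum can encode an entire histogram. We always assume $b\ge\log_2(M+1)$, which is enough to hold one count.

### 3.2 Redesigning the Pooled Features Reduces Estimation Error

For a prior $\omega$ with positive entries, define
$$I(\omega)=\int\frac{pp^\top}{p_\omega},\qquad \phi_\omega(x)=I(\omega)^{-1/2}\,\frac{p(x)}{p_\omega(x)}. \tag{1}$$
The kernel of $I(\omega)$ is $\{v:p_v=0\text{ a.e.}\}$, whatever $\omega$ is. Inverses and determinants are taken on its orthogonal complement.

The ratio $p_y/p_\omega$ is the softmax output adjusted to the prior $\omega$, divided by $\omega_y$. Thus $\phi_\omega$ is a linear transform of the logit-adjusted prediction. LFP maintains a confidence set for $\pi$, and pools $\phi_\omega$ at the prior in that set for which $\det I$ is smallest.

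Put $\epsilon=1/(2M)$ and $\omega(\pi')=(1-\epsilon)\pi'+\epsilon\mathbf 1/K$. Define the finite-precision feature $\widetilde\phi_\omega(x)$ to be zero if $\|\phi_\omega(x)\|_2>2\sqrt{KM}$. Otherwise it is $\phi_\omega(x)$ with each coordinate rounded toward zero to a multiple of $1/M$.

> **Algorithm 1: Least favorable pooling**
>
> **Input:** the model, a set $\Pi$ of range at most $\rho$, the number of rounds $r$, and a failure probability $\gamma$.
>
> Set $\Pi_0=\Pi$. Use the tags to form disjoint batches, where each point joins batch $j$ with probability $s_j=2^{-(r-j+1)}$.
>
> **For** $j=1,\dots,r$:
> 1. Let $\pi^j$ maximize $-\log\det I(\omega(\pi'))$ over $\pi'\in\Pi_{j-1}$, and set $\omega^j=\omega(\pi^j)$.
> 2. Pool $\bar\phi_j=\frac1{s_jM}\sum_{i\in\text{batch }j}\widetilde\phi_{\omega^j}(X_i)$.
> 3. Set $\Pi_j=\{\pi'\in\Pi:\|I(\omega^j)^{1/2}\pi'-\bar\phi_j\|_2^2\le16K/(\gamma s_j^2M)\}$. If this set is empty, stop and return any prior.
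>
> Pick any $\pi^{r+1}\in\Pi_r$ and set $\omega^{r+1}=\omega(\pi^{r+1})$. Let $\Lambda=\max\{2,\min\{\rho^{1/(2^r-1)},(M/K)^{1/2^r}\}\}$.
>
> **Output:** $\widehat\pi=\omega^{r+1}$ if $\Lambda\ge\rho$, and $\widehat\pi=(1-1/\Lambda)\omega^{r+1}+\omega^r/\Lambda$ otherwise.

Throughout, write
$$\Phi=\min\{\rho,1/\delta\}^{1/(2^r-1)} .$$

**Theorem 3.1** (Error after $r$ rounds of pooling). *There are absolute constants $C,C'$ such that the following holds. Take any model, any $\Pi$ of range at most $\rho\in[1,\infty]$, and any $M\ge K$, $r\ge1$ and $\gamma\in(0,1)$. Then LFP is an $r$-round procedure with $6K\log_2M$ bits. For every $\pi\in\Pi$, with probability at least $1-\gamma$,*
$$\chi^2(p_\pi\|p_{\widehat\pi})\le\frac{CK}{\gamma M}\min\Big\{\rho^{1/(2^r-1)},\ (M/K)^{1/2^r}\Big\}. \tag{2}$$
*In particular, if $\pi$ is $\delta$-resolvable, $\gamma=1/100$ and $M\ge C'\Phi K/\delta$, then $\mathbb E\,\mathcal E_\pi(h_{\widehat\pi})\le1/50$.*

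**Remark.** The theorem assumes neither linear independence nor bounded ratios of the densities. Over the whole simplex, its rate is $(K/M)^{1-2^{-r}}$. This becomes $O(K/M)$ once $2^r\ge\log_2(M/K)$, and no estimator has a better worst-case rate even in KL (Compton et al., 2026). Each test point is read at most once. Step 1 is a concave maximization in $K$ variables, given the integrals in (1). The proof is in Appendix A.

### 3.3 No Compact Pooling Procedure Has a Better Exponent

**Theorem 3.2** (Lower bound for arbitrary features and decoders). *There is an absolute constant $C_0$ such that the following holds. Let $r\ge1$, $\beta\ge2$, $\rho\in[1,\infty]$ and $\delta\in(0,1]$, and put $\Gamma=(2^r\beta)^{C_0r}$. Suppose that*
$$K\ge C_0\,r(r+\log_2\beta)\qquad\text{and}\qquad\Phi\ge\Gamma .$$
*Then there are a $K$-class model on a finite space and a set $\Pi$ of range at most $\rho$ with the following property. If*
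$$M\le\frac{\Phi}{\Gamma}\cdot\frac K\delta, \tag{3}$$
*then for every $r$-round, $\beta K$-bit procedure with output classifier $\widehat h$, some $\delta$-resolvable $\pi\in\Pi$ has $\mathbb E\,\mathcal E_\pi(\widehat h)\ge1/5$.*

**Remark.** For fixed $r$ and $\beta$ polylogarithmic in $K/\delta$, the factor $\Gamma$ is polylogarithmic. Theorems 3.1 and 3.2 then agree up to that factor in all of $K$, $\delta$ and $\rho$. The classifier $\widehat h$ need not be a logit adjustment. The proof is in Appendix B.

**Corollary 3.3** (Estimation exponents and number of rounds).

*(a) Let $r,\beta,\Gamma,K$ be as in Theorem 3.2, and let $M/K\ge\Gamma^{2^r}$. There is a model on which every $r$-round, $\beta K$-bit estimator $\widehat\pi\in\Delta_K$ satisfies*
$$H^2(p_\pi,p_{\widehat\pi})\ge\Gamma^{-1}(K/M)^{1-2^{-r}}$$
*with probability at least $1/10$, for some $\pi\in\Delta_K$.*

*(b) Let $\rho\to\infty$, with $\delta=1/\rho$ and $\log_2\rho\le K\le\rho$. Allow $K(\log\rho)^{O(1)}$ bits per round. To guarantee expected excess error at most $1/50$ from $O(K/\delta)$ test points, for all models, all $\Pi$ of range at most $\rho$ and all $\delta$-resolvable $\pi\in\Pi$, it is necessary and sufficient to use $(1+o(1))\log_2\log_2\rho$ rounds.*

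Part (a) and (2) show that $1-2^{-r}$ is the optimal exponent for squared Hellinger distance, KL and $\chi^2$ alike. The proof is in Appendix C.

## 4 In-Depth Analyses

**Which existing methods are covered?** BBSE is a one-round procedure. So is offline LSC at finite precision, because the averages for its ten candidate clipping levels can all be pooled at once. Both therefore incur the overhead $\rho$, up to $\Gamma$, in the worst case, and a larger neural estimator cannot remove it. Running $r$ iterations of EM at finite precision is an $r$-round procedure on a reused test set, so it is covered as well.

**Why does each round take a square root?** Evidence about a class is most useful in regions where little other test mass falls. Where those regions lie depends on the unknown prior. A summary that mixes such a region with $n$ background points cannot detect a change of much less than $\sqrt n$ points. It can locate the background, which lets the next round exclude it. However, the remaining $\sqrt n$ points may form a second background that hides $n^{1/4}$ points, and so on. After $r$ rounds the hidden count is $n^{2^{-r}}$. The range constraint limits the ratio $n/n^{2^{-r}}$ to about $\rho$, so the hidden count can be as large as $\rho^{1/(2^r-1)}$.

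**Why do two rounds not always suffice?** For a fixed regular model and $M\to\infty$, a pilot estimate followed by one scoring step is efficient, by Le Cam's classical argument. Our bounds are uniform over models. In the hard models, unrestricted classification becomes possible well before the pilot estimate is accurate enough for that step.

**What do the results leave open?** We do not account for the error of learning the class-conditional distributions from few tail examples. Knowing them strengthens the lower bound, but it is a real assumption for LFP. The hard models are synthetic and poorly conditioned, and the constants are large, so we make no claim about benchmark accuracy. The lower bound also weakens as the number of bits per class grows.

## 5 Conclusion

For known class-conditional distributions and summaries of near-linear size, we have identified the worst-case exponent of label shift correction for every fixed number of pooling rounds. One round can waste a factor of nearly $\rho$ in test data, whatever is averaged and however it is decoded. Pooling at the least favorable plausible prior reduces this loss at the best possible pace, up to polylogarithmic factors, and removes it after about $\log_2\log_2\rho$ rounds.

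## References

A. Alexandari, A. Kundaje, A. Shrikumar. Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. *ICML*, 2020.

Anonymous. Learning label shift correction for test-agnostic long-tailed recognition. Manuscript under double-blind review, n.d.

K. Azizzadenesheli, A. Liu, F. Yang, A. Anandkumar. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019.

A. D. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

B. Dussap, G. Blanchard, B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. *ECML PKDD*, 2023.

S. Garg, Y. Wu, S. Balakrishnan, Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

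R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Compressive statistical learning with random feature moments. *Mathematical Statistics and Learning*, 2021.

Y. Hong, S. Han, K. Choi, S. Seo, B. Kim, B. Chang. Disentangling label distribution for long-tailed visual recognition. *CVPR*, 2021.

P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.

S. Kamath, A. Orlitsky, D. Pichapati, A. T. Suresh. On learning distributions from their samples. *COLT*, 2015.

J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit, S. Kumar. Long-tail learning via logit adjustment. *ICLR*, 2021.

P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

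*Neural estimation with deep sets: Sample-size transfer and statistical efficiency.* arXiv:2612.21119, 2026.

V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.

M. Saerens, P. Latinne, C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. *Neural Computation*, 2002.

Q. Tian, X. Zhang, J. Zhao. ELSA: Efficient label shift adaptation through the lens of semiparametric models. *ICML*, 2023.

E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola. Deep sets. *NeurIPS*, 2017.

Y. Zhang, B. Hooi, L. Hong, J. Feng. Self-supervised aggregation of diverse experts for test-agnostic long-tailed recognition. *NeurIPS*, 2022.

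## A Proof of Theorem 3.1

Discard the points at which all $p_y$ vanish. Write $w=p_\pi$, $u_j=p_{\omega^j}$ and $\bar p=p_{\mathbf 1/K}$. Norms of vectors are Euclidean.

The coordinates of $M\widetilde\phi_\omega$ are integers bounded by $2M\sqrt{KM}\le2M^2$. Each round therefore needs at most $K\log_2(4M^3+1)\le6K\log_2M$ bits.

**Step 1: the least favorable prior controls the variance.** From (1),
$$\mathbb E_{X\sim w}\,\phi_\omega(X)=I(\omega)^{1/2}\pi,\qquad\|I(\omega)^{1/2}v\|^2=\int\frac{p_v^2}{p_\omega},\qquad\int\|\phi_\omega\|^2p_\omega=\operatorname{rank}I(\omega)\le K. \tag{4}$$

Let $F(\omega)=-\log\det I(\omega)$. For $a$ orthogonal to the kernel of $I(\omega)$,
$$a^\top I(\omega)^{-1}a=\min\Big\{\int g^2p_\omega:\int gp=a\Big\}.$$
So $I(\omega)^{-1}$ is matrix-concave in $\omega$. Since $\log\det$ is increasing and concave, $F$ is concave.

The bound $p_y/p_\omega\le1/\omega_y$ justifies differentiating under the integral. The derivative of $F$ in direction $v$ is
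$$\operatorname{tr}\Big(I(\omega)^{-1}\int\frac{pp^\top p_v}{p_\omega^2}\Big)=\int\|\phi_\omega\|^2p_v .$$
Suppose that $\pi\in\Pi_{j-1}$. This set is convex and $\pi^j$ is a maximizer over it, so the derivative at $\omega^j$ in direction $\pi-\pi^j$ is nonpositive. Since $p_{\pi^j}\le2u_j$, we obtain
$$\int\|\phi_{\omega^j}\|^2w\le\int\|\phi_{\omega^j}\|^2p_{\pi^j}\le2K. \tag{5}$$

**Step 2: the confidence sets contain $\pi$.** Condition on all tags and on the batches before $j$, and suppose that $\pi\in\Pi_{j-1}$. The $M_j$ points of batch $j$ are then independent with density $w$.

By (5), $\mathbb E\|\widetilde\phi_{\omega^j}\|^2\le2K$. Truncation and rounding change the mean by at most
$$\frac{2K}{2\sqrt{KM}}+\frac{\sqrt K}{M}\le2\sqrt{K/M}.$$
The conditional mean squared distance from $\bar\phi_j$ to $\mathbb E\widetilde\phi_{\omega^j}$ is at most
$$2K\Big[\frac{M_j}{(s_jM)^2}+\Big(\frac{M_j}{s_jM}-1\Big)^2\Big].$$
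As $M_j$ is binomial, this has expectation at most $4K/(s_jM)$. Hence
$$\mathbb E\Big[\mathbb 1\{\pi\in\Pi_{j-1}\}\,\|\bar\phi_j-I(\omega^j)^{1/2}\pi\|^2\Big]\le\frac{16K}{s_jM}.$$
Markov's inequality gives $\mathbb P(\pi\in\Pi_{j-1},\ \pi\notin\Pi_j)\le\gamma s_j$. So $\pi$ belongs to every $\Pi_j$ with probability at least $1-\gamma$. We work on this event from now on.

We have $u_{j+1}-w=(1-\epsilon)p_{\pi^{j+1}-\pi}+\epsilon(\bar p-w)$, and both $\pi^{j+1}$ and $\pi$ lie in $\Pi_j$. Also $u_j\ge\epsilon\bar p$, and $\int(\bar p-w)^2/\bar p\le K$ because $w\le K\bar p$. By (4), for $1\le j\le r$,
$$\int\frac{(u_{j+1}-w)^2}{u_j}\le\frac{128K}{\gamma s_j^2M}+2\epsilon K\le4^{r-j}\kappa,\qquad\kappa:=\frac{513K}{\gamma M}. \tag{6}$$

**Step 3: a square-root recursion.** For a positive density $v$ and $L\ge1$, put
$$d_L(v)=\frac{(v-w)^2}{v+Lw},\qquad D_L(v)=\int d_L(v)\le\int|v-w|\le2 .$$
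If $v>2Lw$, then $d_L(v)\ge(v/2)^2/(3v/2)=v/6$. Therefore, pointwise,
$$v\le2Lw+6d_L(v). \tag{7}$$

**Lemma A.1.** *Let $u,v$ be positive densities. Suppose that $\int(v-w)^2/u\le\kappa'$ and $u\le2L'w+e$, where $e\ge0$. Then $D_L(v)\le2\kappa'L'/L+(\kappa'\int e)^{1/2}$.*

*Proof.* Use Cauchy–Schwarz, followed by $w/(v+Lw)\le1/L$ and $d_L(v)\le v+Lw$:
$$D_L(v)^2\le\kappa'\int\frac{u\,d_L(v)}{v+Lw}\le\kappa'\Big(\frac{2L'}{L}D_L(v)+\int e\Big).$$
For nonnegative numbers, $D^2\le aD+c$ implies $D\le a+\sqrt c$. □

Set $n_j=2^{r-j+1}$ and $L_j=\Lambda^{n_j-1}$. We claim that for $1\le j\le r$ there is $e_j\ge0$ with
$$u_j\le2L_jw+e_j,\qquad\int e_j\le900\cdot4^{r-j}\kappa\Lambda^{n_j}. \tag{8}$$

For $j=1$, the definition of $\Lambda$ gives $L_1\ge\rho$ or $\Lambda^{n_1}\ge M/K$. In the first case $u_1\le\rho w+\epsilon\bar p$, and we take $e_1=\epsilon\bar p$. In the second case we take $e_1=u_1$.

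Suppose that (8) holds for some $j<r$. We have $L_j/L_{j+1}=\Lambda^{n_{j+1}}$ and $n_j=2n_{j+1}$. Lemma A.1 and (6) give
$$D_{L_{j+1}}(u_{j+1})\le(2+30)\,4^{r-j}\kappa\Lambda^{n_{j+1}}=128\cdot4^{r-j-1}\kappa\Lambda^{n_{j+1}}. \tag{9}$$
By (7), and since $6\cdot128\le900$, claim (8) holds for $j+1$.

**Step 4: the output.** If $\Lambda\ge\rho$, then $u_r\le\rho u_{r+1}$. In this case (6) gives $\chi^2(w\|u_{r+1})\le\Lambda\kappa$.

Now let $\Lambda<\rho$. We have
$$D_\Lambda(u_r)\le128\kappa\Lambda^2 .$$
For $r\ge2$ this is (9). For $r=1$ it follows from $D_\Lambda\le2$, because $\Lambda<\rho$ forces $\Lambda^2\ge M/K$.

Write $u=u_r$, $u'=u_{r+1}$ and $v=p_{\widehat\pi}$. Then $v\ge u'/2+u/\Lambda$, and
$$\frac{(w-v)^2}{v}\le2\Lambda\frac{(w-u')^2}{u}+\frac{2(w-u)^2}{\Lambda^2v}.$$
We bound the last term in two cases.

- If $u'\ge w/2$ or $u\ge\Lambda w$, then $v\ge(u+\Lambda w)/(4\Lambda)$. The term is at most $8d_\Lambda(u)/\Lambda$.
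- Otherwise $|w-u|\le\Lambda w\le2\Lambda|w-u'|$. The term is at most $8\Lambda(w-u')^2/u$.

Integrating and using (6),
$$\chi^2(w\|v)\le10\Lambda\kappa+8D_\Lambda(u)/\Lambda\le1034\,\Lambda\kappa .$$
Since $\Lambda$ is at most twice the minimum in (2), this proves (2).

For the last assertion, take $\gamma=1/100$ and assume $C\ge1$. The right side of (2) is at most $\delta$ if either
$$M\ge100C\rho^{1/(2^r-1)}K/\delta\qquad\text{or}\qquad M\ge K(100C/\delta)^{2^r/(2^r-1)}.$$
So $C'=(100C)^2$ suffices. Resolvability and $H^2\le\chi^2$ then give expected excess error at most $1/100+\gamma$. □

## B Proof of Theorem 3.2

Besides Pinsker's inequality, we use three standard facts. Information is measured in nats.

- **(F1)** $\mathrm{TV}(\mathrm{Bin}(M,q),\mathrm{Poi}(Mq))\le q$ (Barbour & Hall, 1984).
- **(F2)** The KL divergence of a Poisson process of intensity $f+g$ from one of intensity $f$ is $\int[(f+g)\log(1+g/f)-g]\le\int g^2/f$.
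- **(F3)** If $V_1,\dots,V_n,S$ are mutually independent and $O$ takes at most $k$ values, then $\sum_i\mathrm I(V_i;O,S)\le\log k$.

### B.1 The model

Let $m\ge2$ be the least integer with $2^m/m\ge(160\,r9^r)^2\beta$, and put $Q=2^m$. Then $m=O(r+\log\beta)$ and $Q=(2^r\beta)^{O(1)}$. For large enough $C_0$, we therefore have
$$K\ge2mr+2,\qquad\Gamma\ge10^{12}m^4rQ^{2r+2}.$$
Define
$$J=\Big\lfloor\frac K{2mr+2}\Big\rfloor\ge\frac K{8mr},\qquad R=\min\{\rho,1/\delta\},\qquad L=\Big(\frac R{4\cdot10^6mQ^r}\Big)^{1/(2^r-1)},$$
$$a_{r+1}=\frac{6400\,\delta Q^r}{J},\qquad a_j=a_{r+1}L^{2^{r+1-j}-1}\quad(1\le j\le r).$$
Since $\Phi\ge\Gamma$, we have $R\ge3$ and $L\ge\Phi/(4\cdot10^6mQ^r)\ge2$. In particular $a_{j+1}\le a_j/2$. Substituting (3) gives, for $1\le j\le r$,
$$\frac{Ma_{j+1}^2}{a_j}=\frac{Ma_{r+1}}L\le\frac{51200\cdot4\cdot10^6\,m^2rQ^{2r}}{\Gamma}\le\frac1{m^2Q^2}. \tag{10}$$

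The input space has $J$ disjoint blocks. Block $c$ consists of a point $o_c$ and a copy $\Omega_c$ of $(\{0,1\}^m)^r\times\{+,-\}$. We write the points of $\Omega_c$ as $(x_1,\dots,x_r,s)$ and let $\mu_c$ be its uniform distribution. Each block has two kinds of classes.

- The *background class* $(c,j,i,e)$, for $j\in[r]$, $i\in[m]$ and $e\in\{0,1\}$, is uniform on $\{x_{j,i}=e\}\subset\Omega_c$.
- The *target class* $(c,\pm)$ puts mass $1-\alpha$ on $o_c$, and spreads mass $\alpha$ uniformly on $\{s=\pm\}\subset\Omega_c$.

Any leftover classes sit on one extra point and have prior probability zero.

The hard priors are indexed by *holes* $z_{c,j}\in\{0,1\}^m$ and signs $\sigma_c\in\{+,-\}$. The background class $(c,j,i,e)$ has probability
$$\frac{a_j}2\Big(\frac1{R-1}+\mathbb 1\{e\ne z_{c,j,i}\}\Big).$$
The target classes $(c,\sigma_c)$ and $(c,-\sigma_c)$ have probabilities $3\lambda$ and $\lambda$. Here $\lambda$ makes the total equal to one, and $\alpha=a_{r+1}/(4\lambda)$.

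The total background probability does not depend on the holes and is at most $2mJa_1$. The probability $q$ of $\Omega=\bigcup_c\Omega_c$ is therefore the same for all hard priors, and
$$q\le3mJa_1=\frac{3\cdot6400\,\delta R}{4\cdot10^6}\le\frac1{200}.$$
This also shows that $\lambda>0$ and $\alpha<1$. Each $o_c$ has probability $(1-q)/J$. Let $\Pi$ be the convex hull of the hard priors. Its range is at most $\max\{R,3\}\le\rho$.

On $\Omega_c$, the test density with respect to $\mu_c$ is
$$a_0+\sum_{j=1}^ra_j\operatorname{dist}(x_j,z_{c,j})+a_{r+1}\mathbb 1\{s=\sigma_c\}, \tag{11}$$
where dist is Hamming distance and
$$a_0:=\frac{a_{r+1}}2+\sum_{j=1}^r\frac{ma_j}{R-1}.$$
The last sum is at most $4ma_1/R\le a_{r+1}/2$. Hence $a_{r+1}/2\le a_0\le a_{r+1}$.

### B.2 Every hard prior is $\delta$-resolvable

Fix a hard prior $\pi$ and any $\omega\in\Delta_K$. Call block $c$ *reversed* if $\omega_{(c,\sigma_c)}\le\omega_{(c,-\sigma_c)}$.

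Consider the two points $(z_{c,1},\dots,z_{c,r},\pm\sigma_c)$. By (11), their masses under $\pi$ are
$$A_+=\frac{a_0+a_{r+1}}{2Q^r}\ge\frac{3a_{r+1}}{4Q^r},\qquad A_-=\frac{a_0}{2Q^r}\le\frac{A_+}2 .$$
Every background class gives these two points equal mass. So in a reversed block, $p_\omega$ gives the first point no more mass than the second. The two points then contribute at least
$$\tfrac12\big(\sqrt{A_+}-\sqrt{A_-}\big)^2\ge\frac{A_+}{24}\ge\frac{a_{r+1}}{32Q^r}=\frac{200\,\delta}J$$
to $H^2(p_\pi,p_\omega)$.

If $H^2(p_\pi,p_\omega)\le\delta$, at most $J/200$ blocks are reversed. In every other block, $h_\omega(o_c)$ is the Bayes label. Hence $\mathcal E_\pi(h_\omega)\le q+1/200\le1/100$.

### B.3 Reduction to independent Poisson levels

Draw all holes and signs independently and uniformly. By (F1), we may replace the tagged test points in $\Omega$ by a Poisson process, with a coupling that fails with probability at most $q$. Its intensity on $\Omega_c\times[0,1]$ is $M$ times (11). All intensities below are relative to $\mu_c$ times Lebesgue measure.

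Split this process according to the terms of (11). There is a constant part of intensity $Ma_0$, and there are *levels* $N_{c,1},\dots,N_{c,r+1}$. Put $N=\sum_{c,j}N_{c,j}$.

Enlarge the group to $G'=G\times\mathbb Z_{M+1}$, so that each sum also counts its points. Then $|G'|\le2^{2\beta K}$. A procedure that receives sums over $N$ alone can now simulate the original one on the coupling event. It generates the constant part itself. It also generates the required number of tagged points from $\{o_c\}$, whose law does not depend on the holes or signs.

We fix all internal randomness. It thus suffices to study a deterministic procedure with
$$Z_j=A_j(N),\qquad T_j=(Z_1,\dots,Z_j),$$
where $A_j$ is an additive map from point configurations to $G'$, determined by $T_{j-1}$.

For $j\le r$, we realize level $j$ as follows. Let $B_{c,j}$ be a Poisson process of constant intensity $Ma_j$, independent of $z_{c,j}$. Give each of its points an independent uniform color in $[Q]$; the maps $A_j$ ignore colors. A superscript $\setminus z$ means that the points with $x_j=z$ are deleted. Then
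$$N_{c,j}=B_{c,j}^{\setminus z_{c,j}}+E_{c,j},$$
where, given the hole, $E_{c,j}$ is an independent Poisson process of intensity $Ma_j(\operatorname{dist}(x_j,z_{c,j})-1)_+$.

Put $D_{c,j}=(z_{c,j},B_{c,j},E_{c,j})$ for $j\le r$, and $D_{c,r+1}=(\sigma_c,N_{c,r+1})$. These variables are mutually independent. A subscript $-c$ collects all blocks other than $c$, and an omitted block index collects all blocks.

### B.4 Each round uncovers at most one level

For $0\le j\le r$, define
$$\eta_j(c)=\inf_{\nu}\ \mathrm{TV}\Big(\mathrm{law}\big((T_j,D_{-c,>j}),\,D_{c,>j}\big),\ \nu\otimes\mathrm{law}(D_{c,>j})\Big),$$
where $\nu$ ranges over probability laws. Let $\bar\eta_j$ be the average of $\eta_j(c)$ over $c$. By independence, $\bar\eta_0=0$.

**Lemma B.1.** *Let $\zeta=4r\sqrt{m\beta/Q}$. Then $\bar\eta_j\le9\bar\eta_{j-1}+9\zeta$ for $1\le j\le r$.*

*Proof.* Fix $j$ and drop it from $z_{c,j}$, $B_{c,j}$ and $E_{c,j}$. Write $T=T_{j-1}$. The additive map $\mathbf A=(A_1,\dots,A_j)$ is determined by $T$. Let $V=\mathbf A(N_{\ge j})$.

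**Step 1: removing the earlier levels.** For a fixed transcript $t$, with its associated maps $A_l$, the event $T=t$ is
$$A_l(N_{<j})=t_l-A_l(N_{\ge j})\quad\text{for all }l<j.$$
Since $N_{<j}$ is independent of $D_{\ge j}$, its conditional law given $(T,D_{\ge j})$ depends only on $(T,V)$. The same then holds for $Z_j=A_j(N_{<j})+V_j$. So, conditionally on $(T,D_{\ge j})$, the transcript $T_j$ is drawn from a fixed Markov kernel applied to $(T,V)$.

**Step 2: a typical piece of the background is nearly invisible.** Define
$$S_c=(z_c,E_c,D_{c,>j}),\qquad S=(S_c)_c,\qquad O=\Big(T,\ \mathbf A\Big(\sum_cB_c^{\setminus z_c}\Big)\Big).$$
The variable $O$ takes at most $|G'|^{2r}\le e^{4r\beta K}$ values.

Split $B_c$ into its $Q$ *cells* $B_c^y$, which contain the points with $x_j=y$. All $JQ$ cells and $S$ are mutually independent. Let $\zeta_{c,y}$ be the total variation distance between the joint law of $(B_c^y,(O,S))$ and the product of its two marginals. Let $\zeta_c$ be its average over $y$. By (F3), Pinsker's inequality and concavity of the square root,
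$$\frac1J\sum_c\zeta_c\le\sqrt{\frac{4r\beta K}{2JQ}}\le\zeta. \tag{12}$$
We can instead split $B_c$ into its $Q$ color classes $B_c^{[l]}$. The same argument gives numbers $\zeta'_{c,l}$, whose averages $\zeta'_c$ also satisfy (12).

**Step 3: passing to a product law.** Fix $c$ and any $\eta>\eta_{j-1}(c)$. There is a law $\mathbb P^*$ for $(T,D_{\ge j})$, within distance $\eta$ of the true law, with the following property. Under $\mathbb P^*$, the variable $D_{c,\ge j}$ has its true marginal and is independent of $(T,D_{-c,\ge j})$. Put
$$\Xi=(T,S_{-c}),\qquad W=\mathbf A\Big(\sum_{c'\ne c}B_{c'}^{\setminus z_{c'}}\Big),\qquad W_z=W+\mathbf A(B_c^{\setminus z}).$$
Under $\mathbb P^*$, the pair $(\Xi,W)$ is independent of $D_{c,\ge j}$. All expectations in Steps 3–5 are under $\mathbb P^*$.

For $g\in(G')^j$ and $z\in\{0,1\}^m$, define the following function of $\Xi$:
$$|g|_z=\mathrm{TV}\big(\mathrm{law}(W_z+g\mid\Xi),\ \mathrm{law}(W_z\mid\Xi)\big).$$
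By translation invariance, $|-g|_z=|g|_z$ and $|g+g'|_z\le|g|_z+|g'|_z$. Let $B'$ and $B''$ be fresh independent copies of the colored process $B_c$.

We will use the following observation twice. Suppose that the law of a pair $(X,Y)$ is within $\varepsilon$ of a product law with the same $X$-marginal. Then the conditional laws of $Y$ at two independent values of $X$ are at expected distance at most $2\varepsilon$. This follows from the triangle inequality.

**Step 4: the sum hides fluctuations both inside and outside the hole.** Fix $y$. The triple $(\Xi,z_c,W_{z_c})$ is a function of $(O,S)$. So under $\mathbb P^*$, its joint law with $B_c^y$ is within $\eta+\zeta_{c,y}$ of a product law with the correct marginal for $B_c^y$.

For $z\ne y$, write $W_z=W_{z,y}+\mathbf A(B_c^y)$, where $W_{z,y}$ omits both cells. Put $g_y=\mathbf A(B'^y)-\mathbf A(B''^y)$. The pair $(\Xi,z_c)$ is independent of $B_c^y$, so the observation gives
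$$\frac1Q\sum_{z\ne y}\mathbb E\,\mathrm{TV}\big(\mathrm{law}(W_{z,y}+g_y\mid\Xi,g_y),\ \mathrm{law}(W_{z,y}\mid\Xi)\big)\le2(\eta+\zeta_{c,y}).$$
We now exchange the roles of $y$ and $z$. We have $W_y=W_{z,y}+\mathbf A(B_c^z)$, and the two summands are independent given $\Xi$. Adding independent noise cannot increase total variation. Each distance in the last display is therefore at least $|g_y|_y$, which gives
$$\mathbb E|g_y|_y\le2(\eta+\zeta_{c,y})+1/Q .$$
Averaging over $y$, and writing $z=z_c$ from now on,
$$\mathbb E\big|\mathbf A(B'^z)-\mathbf A(B''^z)\big|_z\le2(\eta+\zeta_c)+1/Q. \tag{13}$$

Next apply the observation to the color class $B_c^{[l]}$. Given $(\Xi,z)$, the variable $W_z$ is the sum of $\mathbf A(B_c^{[l]\setminus z})$ and an independent remainder. The observation shows that shifting this remainder by $\mathbf A(B'^{[l]\setminus z})-\mathbf A(B''^{[l]\setminus z})$ moves its law by at most $2(\eta+\zeta'_{c,l})$ in expectation. Restoring the independent summand cannot increase the distance. The law of the shift does not depend on $l$, so averaging over $l$ gives
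$$\mathbb E\big|\mathbf A(B'^{[1]\setminus z})-\mathbf A(B''^{[1]\setminus z})\big|_z\le2(\eta+\zeta'_c). \tag{14}$$

Let $F'=B'^z+B'^{[1]\setminus z}$, and define $F''$ from $B''$ in the same way. Given $z$, these are independent Poisson processes with intensity at least $Ma_j/Q$ everywhere on $\Omega_c\times[0,1]$. By (13), (14) and subadditivity,
$$\mathbb E|\mathbf A(F')-\mathbf A(F'')|_z\le\xi:=4\eta+2\zeta_c+2\zeta'_c+1/Q. \tag{15}$$

**Step 5: the deeper levels are smaller than these fluctuations.** Let $Y=\sum_{l>j}N_{c,l}$. Given its holes and sign, $Y$ is a Poisson process of intensity at most $2mMa_{j+1}$. It is independent of $(\Xi,z,F',F'')$.

Condition on these parameters and on $z$. By (F2) and (10), the KL divergence of the law of $F'+Y$ from that of $F'$ is at most
$$4m^2Q\,\frac{Ma_{j+1}^2}{a_j}\le\frac4Q .$$
Since $|\cdot|_z\le1$, Pinsker's inequality shows that (15) remains true with $F'+Y$ in place of $F'$, at an extra cost of $\sqrt{2/Q}$. Subtracting the two shifts gives
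$$\mathbb E|\mathbf A(Y)|_z\le2\xi+\sqrt{2/Q}. \tag{16}$$

**Step 6: conclusion.** We have
$$V=W_z+\mathbf A(Y)+\mathbf A(E_c)+(\text{a function of }\Xi).$$
Under $\mathbb P^*$, condition on $(\Xi,z,E_c,D_{c,>j})$. The conditional law of $W_z$ is then the one used to define $|\cdot|_z$. So (16) bounds the distance between the $\mathbb P^*$-laws of
$$\big((\Xi,V),\,D_{c,>j}\big)\qquad\text{and}\qquad\big((\Xi,V-\mathbf A(Y)),\,D_{c,>j}\big).$$
The second is a product law with the correct marginal for $D_{c,>j}$. Returning from $\mathbb P^*$ to the true law costs a further $\eta$.

Now apply the kernel of Step 1, extended arbitrarily to inputs of probability zero. Since $\Xi$ contains $T$ and $D_{-c,>j}$, we get
$$\eta_j(c)\le\eta+2\xi+\sqrt{2/Q}=9\eta+4\zeta_c+4\zeta'_c+2/Q+\sqrt{2/Q}.$$
Let $\eta$ decrease to $\eta_{j-1}(c)$ and average over $c$. The lemma follows from (12) and $2/Q+\sqrt{2/Q}\le\zeta$. □

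### B.5 Completing the proof

By Lemma B.1 and the choice of $m$,
$$\bar\eta_r\le2\cdot9^r\zeta\le1/20 .$$
The sign $\sigma_c$ is part of $D_{c,r+1}$. So a classifier determined by $T_r$ assigns the label $(c,\sigma_c)$ to $o_c$ with probability at most $1/2+\eta_r(c)$.

We now average over the internal randomness and undo the Poisson coupling. The original procedure misses the Bayes label at $o_c$ on an expected fraction of blocks that is at least
$$\frac12-\frac1{20}-\frac1{200}=0.445 .$$
Each such block adds at least $2\lambda(1-\alpha)=(1-q)/(2J)$ to the excess error. The expected excess error, averaged over the hard priors, is therefore at least $0.445\cdot0.4975>1/5$. Some hard prior attains at least this average, and it is $\delta$-resolvable by Section B.2. □

## C Proof of Corollary 3.3

**(a)** Apply Theorem 3.2 with $\rho=\infty$ and $\delta=(K/(\Gamma M))^{1-2^{-r}}$. Then $\Phi=(\Gamma M/K)^{1/2^r}\ge\Gamma$, and (3) holds with equality.

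Suppose that an estimator satisfied $H^2(p_\pi,p_{\widehat\pi})\le\delta$ with probability at least $9/10$ for every $\pi$. Then $h_{\widehat\pi}$ would have expected excess error at most $1/100+1/10<1/5$ at every $\delta$-resolvable prior. This contradicts Theorem 3.2. Finally, $\delta\ge\Gamma^{-1}(K/M)^{1-2^{-r}}$.

**(b)** With $r=\lceil\log_2(1+\log_2\rho)\rceil$ we have $\Phi\le2$. Theorem 3.1 then applies with $M=O(K/\delta)$ and $O(K\log\rho)$ bits per round.

Conversely, fix $\varepsilon\in(0,1)$ and let $r\le(1-\varepsilon)\log_2\log_2\rho$. Then $\log_2\Phi\ge(\log_2\rho)^\varepsilon$. For $\beta=(\log\rho)^{O(1)}$,
$$\log_2\Gamma=C_0r(r+\log_2\beta)=O\big((\log\log\rho)^2\big).$$
So both hypotheses of Theorem 3.2 hold for large $\rho$, and $\Phi/\Gamma\to\infty$. Hence $O(K/\delta)$ test points do not suffice. □
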